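# Exact Minimax Imputation for Gaussian Hybrid Data with Arbitrary Block-wise Missing Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Component-based regression for hybrid data begins by imputing missing blocks of scores, usually under a non-monotone pattern. We determine the best possible imputation when the scores are centered Gaussian with unknown covariance, the pattern does not depend on the values, and the loss is the Kullback–Leibler divergence for all missing entries jointly. For every pattern with at least as many complete cases as variables, we give the minimax risk in closed form, in finite samples. It depends on how many variables each subject has, and not on which. A one-pass regression imputation attains it if and only if the subjects are processed from most to least complete. The resulting multiple-imputation posterior is exactly minimax for the covariance under the logarithmic score. With fewer complete cases than variables, the minimax imputation risk is infinite. For each fixed pattern we then find its leading term when the eigenvalues lie in $[1,\kappa]$ and $\kappa\to\infty$.

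**Key words and phrases:** Block-wise missing data, component scores, hybrid data, minimax risk, multiple imputation, non-monotone pattern.

## 1. Introduction

Medical cohorts record several kinds of data, and few subjects have all of them. In the Alzheimer's Disease Neuroimaging Initiative (ADNI) sample of Jiang et al. (2023), four sources produce ten patterns, and only 190 of 687 subjects are complete. Those authors represent each source by finitely many scores and impute the missing blocks, by conditional means or by the method of Xue and Qu (2021). They then extract components with a criterion that unifies multi-source principal component analysis (MPCA) and multi-set canonical correlation analysis (MCCA), following Hwang et al. (2013) and Choi et al. (2017). Their convergence rates leave three questions open. Which imputation is best? Which features of the pattern determine its error? How many complete cases are necessary?

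Exact decision theory is available for monotone patterns, in which the observed sets are nested. There the normal likelihood factors into regressions (Anderson (1957)) and a triangular group acts on the problem, which leads to best equivariant and minimax estimators (Eaton and Olkin (1987); Konno (1995)). For a single regression, Liang and Barron (2004) found the exact minimax predictive density. A non-monotone pattern destroys both the factorization and the group action. Andersson and Perlman (1991) restored the factorization by imposing conditional independence restrictions.

Without such restrictions, the standard method is Bayesian multiple imputation (Rubin (1987); Schafer (1997)). Kong, Liu and Wong (1994) introduced sequential imputation as an importance sampler for it, and recommended treating the most complete cases first. Theory for general patterns gives rates for covariance estimation (Lounici (2014); Cai and Zhang (2016)), regression (Risebrow and Berrett (2026)) and representation learning (Liu, Tian and Tang (2026)), and consistency for nonparametric imputation (Zou et al. (2026)). We know of no published exact minimax result for imputation under a non-monotone pattern with unrestricted covariance.

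In this paper we solve that problem for centered Gaussian data and patterns that do not depend on the values. The lower bound is suggested by the situation in which MPCA and MCCA agree: all sources are driven by the same components, whose variances decrease rapidly. Any $d$ measurements then reveal essentially the first $d$ components and nothing more, so the pattern is nearly monotone in the component basis. The upper bound shows that no covariance is harder than this.

The contributions are as follows. Firstly, when there are at least as many complete cases as variables, we obtain the exact minimax Kullback–Leibler risk and an explicit rule that attains it. No large-sample approximation and no further condition on the pattern are needed. Secondly, under the same condition, we show that multiple imputation with this rule is exactly minimax for the covariance under the logarithmic score. Its confidence regions have asymptotically smallest radius when the dimension is proportional to the sample size. Thirdly, we quantify the breakdown when complete cases are scarce, and show when a component model prevents it.

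Section 2 gives the model and Section 3 the imputation rule. Section 4 states the theorems. Sections 5 and 6 evaluate them on a two-source design and on the ADNI pattern, and Section 7 concludes. All proofs are in the Supplementary Material below.

## 2. Imputation Model for Hybrid Data

### 2.1 The Observation Scheme

Let $x_i\in\mathbb R^p$ collect the vector sources of subject $i$ and the coefficients of its functional sources in fixed bases. We assume that $x_1,\dots,x_N$ are independent $N_p(0,\Sigma)$, where $\Sigma$ is positive definite and unknown. We observe

$$z_i=L_ix_i,\qquad i=1,\dots,N, \tag{2.1}$$

where $L_i$ is a known nonrandom $d_i\times p$ matrix of rank $d_i$, with $0\le d_i\le p$. For block-wise missing data, $L_i$ selects the available sources. Model (2.1) also covers entry-wise missingness, and curves or images in the span of the bases that are recorded on subject-specific grids. A pattern that is missing completely at random is handled by conditioning on it.

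Extend $L_i$ by further rows to an invertible matrix $G_i$, and write $G_ix_i=(z_i',y_i')'$. The observed, missing and complete data are $Z=(z_i)$, $Y=(y_i)$ and $X=(x_1,\dots,x_N)'$. Number the subjects so that $d_1\ge\dots\ge d_N$, and put

$$m_k=\#\{i:d_i\ge k\},\qquad n=m_p .$$

Thus $n$ is the number of complete cases. We assume $n<N$ throughout.

### 2.2 Choice of the Loss

An imputation rule is any conditional distribution $Q(\cdot\mid Z)$ for $Y$. As in Aitchison (1975), its risk is

$$\mathcal R(Q,\Sigma)=E_\Sigma\,\mathrm{KL}\{P_\Sigma(Y\in\cdot\mid Z)\,\|\,Q(\cdot\mid Z)\}. \tag{2.2}$$

This is the divergence between the law of the true complete data and the law of the imputed data. It does not depend on the choice of $G_i$ or on the units of the sources, so functional and vector parts need not be made comparable.

The component scores of Jiang et al. (2023, equation (2.4)) are $\sqrt N$ times the leading eigenvectors of $XDX'$. Here $D$ is a positive definite block-diagonal matrix that depends on $X$, on the MPCA–MCCA weight $\alpha\in[0,1]$ and on the smoothing parameters. Let $F$ be the $N\times p$ matrix of scores for all $p$ nonzero eigenvalues, with a fixed convention for signs and ties.

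## 3. Ordered Sequential Imputation

Let $\mathcal T_\nu$ be the law of $t_\nu/\sqrt\nu$. Its density is $c_\nu(1+t^2)^{-(\nu+1)/2}$, where $c_\nu=\Gamma(\frac{\nu+1}2)/\{\sqrt\pi\,\Gamma(\frac\nu2)\}$. For $n\ge p$, the rule $Q^*$ performs the following steps for $i=n+1,\dots,N$.

**Step 1.** Apply $G_i$ to subjects $1,\dots,i-1$, which are complete or already imputed. Let the first $d_i$ entries of a vector $u$ be $z_i$.

**Step 2.** For $k=d_i+1,\dots,p$, regress coordinate $k$ on coordinates $1,\dots,k-1$ over those $i-1$ subjects. Let $U_k$ be the regressor matrix, $\hat\beta_k$ the least squares coefficient and $S_k$ the residual sum of squares. With $w_k=u_{<k}'(U_k'U_k)^{-1}u_{<k}$, draw

$$u_k=\hat\beta_k'u_{<k}+\{S_k(1+w_k)\}^{1/2}\,T_k,\qquad T_k\sim\mathcal T_{i-k}. \tag{3.1}$$

**Step 3.** Set $x_i=G_i^{-1}u$, and treat subject $i$ as complete from now on.

Each draw is the usual normal regression imputation of Rubin (1987), and the pass through the subjects is that of Kong, Liu and Wong (1994). Unlike their sampler, $Q^*$ uses no importance weights, and its implicit prior changes with each subject's pattern.

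For inference on $\Sigma$, we use densities with respect to $\mu(d\Sigma)=(\det\Sigma)^{-(p+1)/2}d\Sigma$. This measure is invariant under $\Sigma\mapsto B\Sigma B'$ for invertible $B$. Let $\beta_k$ and $\sigma_k^2=e^{s_k}$ be the coefficient and residual variance in the population regression of coordinate $k$ on its predecessors, and put $\theta_k=(\beta_k,s_k)$. Let $\hat\pi_0(\Sigma\mid X)$ be the complete-data posterior density under the flat prior on $\theta=(\theta_1,\dots,\theta_p)$. The multiple-imputation posterior of a rule $Q$ is

$$\hat\pi_Q(\Sigma\mid Z)=\int\hat\pi_0(\Sigma\mid Z,y)\,Q(dy\mid Z). \tag{3.2}$$

## 4. Theoretical Properties

Let $\psi$ be the digamma function. For $\nu=i-k\ge1$, define

$$\rho(i,k)=\log\frac{\Gamma(\frac\nu2)}{\Gamma(\frac{\nu+1}2)}+\frac\nu2\Big\{\psi\Big(\frac{\nu+1}2\Big)-\psi\Big(\frac\nu2\Big)\Big\}+\frac12\psi\Big(\frac i2\Big)-\frac12 . \tag{4.1}$$

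**Theorem 1.** *Consider any design (2.1). If $n\ge p$, then*

$$\inf_Q\sup_\Sigma\mathcal R(Q,\Sigma)=R^*:=\sum_{i=n+1}^N\ \sum_{k=d_i+1}^p\rho(i,k),$$

*and $\mathcal R(Q^*,\Sigma)=R^*$ for every $\Sigma$. If $n<p$, every rule has infinite maximum risk.*

Theorem 1 shows that the overlaps between patterns have no effect on the minimax risk. Stirling's formula gives $\rho(i,k)=\frac12\log\{i/(i-k)\}+O\{1/(i-k)\}$. Hence, with an absolute constant in the remainder,

$$R^*=\frac12\sum_{i>n}\sum_{k>d_i}\log\frac i{i-k}+O(p\log N). \tag{4.2}$$

**Corollary 1.** *Let $n\ge p$.*

*(i) If Steps 1–3 are applied to the incomplete subjects in another order, the rule is minimax if and only if $d_i$ is nonincreasing along that order.*

*(ii) For every $\alpha$ and all smoothing parameters, the minimax risk (2.2) for predicting the score matrix $F$ in place of $Y$ is $R^*$. It is attained by extracting scores from data imputed by $Q^*$. For any other function of $X$, such as the first $M$ scores, the same method has risk at most $R^*$.*

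*(iii) Bayesian imputation under the Jeffreys prior $\mu$ has maximum risk at least*

$$R^*+\sum_{i>n}\sum_{k>d_i}\mathrm{KL}(\mathcal T_{i-k}\,\|\,\mathcal T_{i+k-p-1}).$$

*It is therefore not minimax for any design with $p\ge2$.*

*(iv) Let $n\ge2p$, and let $\Sigma^{-1}$ have the Wishart prior $W_p(N,\Sigma_0^{-1}/N)$, for any positive definite $\Sigma_0$. Every rule has average risk at least $c(n/N)R^*$, where $c>0$ is an absolute constant.*

Part (i) gives an exact optimality property for the ordering recommended by Kong, Liu and Wong (1994). Part (iv) shows that, when $n\ge 2p$ and a fixed fraction of subjects is complete, the order of $R^*$ is not an artifact of ill-conditioned covariances.

We turn to inference on $\Sigma$. For $\nu=m-k+1\ge1$, define

$$\eta_k(m)=\frac{k-1}2\log(\pi e)-\frac12\sum_{j=\nu+1}^m\psi\Big(\frac j2\Big)+\log\Gamma\Big(\frac\nu2\Big)+\frac\nu2\Big\{1-\psi\Big(\frac\nu2\Big)\Big\},$$

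and put $H=\sum_{k=1}^p\eta_k(m_k)$.

**Theorem 2.** *Consider any design (2.1) with $n\ge p$.*

*(i) Over all data-dependent probability densities $\hat\pi(\cdot\mid Z)$ with respect to $\mu$,*

$$\inf_{\hat\pi}\sup_\Sigma E_\Sigma\{-\log\hat\pi(\Sigma\mid Z)\}=H,$$

*and the infimum is attained by $\hat\pi_{Q^*}$.*

*(ii) For $\gamma\in(0,1)$, let $v_\gamma$ be the infimum of $\sup_\Sigma E_\Sigma\,\mu\{\mathcal K(Z)\}$ over confidence regions $\mathcal K$ with coverage at least $\gamma$ for every $\Sigma$. Then*

$$|\log v_\gamma-H|\le C_\gamma N\sqrt p,$$

*where $C_\gamma$ depends only on $\gamma$. A level set of $\hat\pi_{Q^*}$ achieves the upper bound.*

Theorem 2 determines the optimal radius $v_\gamma^{2/\{p(p+1)\}}$ up to a factor $1+o(1)$ whenever $N=o(p^{3/2})$. This includes the regime in which $p$, $n$ and $N$ are proportional.

When $n<p$, the covariance must be restricted. For $1\le M\le p$, let $R(M,\kappa)$ be the minimax risk (2.2) over the $M$-component models

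$$\Sigma=I+AA',\qquad A\in\mathbb R^{p\times M},\qquad \|\Sigma\|\le\kappa .$$

The case $M=p$ is the whole class $I\preceq\Sigma\preceq\kappa I$. Let $r_0$ be the largest $r$ with $d_r\ge r$, or zero if there is none, and put

$$g(r)=\sum_{i=1}^{\min(r,N)}\{p-\max(r,d_i)\}.$$

**Theorem 3.** *Fix any design (2.1), and let $\kappa\to\infty$.*

*(i) We have*

$$R(M,\kappa)\le\tfrac12\max_{0\le r\le M}g(r)\,\log\kappa+O(\log\log\kappa).$$

*Equality holds if $M\ge r_0$, and so for every design when $M=p$.*

*(ii) If $n\ge M$, then $R(M,\kappa)$ is bounded. For block-wise missing data with $J$ sources and $J\le M+1\le p$, it is bounded if and only if $n\ge M$.*

The proof shows that, to leading order, a component model with strong loadings is least favourable in the class $I\preceq\Sigma\preceq\kappa I$. Under the conditions of part (ii), no number of incomplete subjects can replace the $M$th complete case.

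## 5. Numerical Comparison

Take two sources of dimension $p/2$, with $n=p$ and $N=2p$. Each incomplete subject has one of the two sources. Table 1 gives limiting risks divided by $p^2$ as $p\to\infty$. They are integrals over $1<u<2$ and $1/2<v<1$, so no simulation is involved.

**Table 1:** Maximum risk divided by $p^2$.

| Rule | Integrand | Limit |
|---|---|---|
| $Q^*$ (minimax) | $\frac12\log\frac u{u-v}$ | 0.200 |
| Bayesian, Jeffreys prior | $\frac12\{\log\frac u{u+v-1}+\frac{2v-1}{u-v}\}$ | at least 0.342 |
| Draws (3.1) based on the complete cases only | $\frac12\log\frac1{1-v}$ | 0.423 |

The first row follows from (4.2). The second follows from Corollary 1(iii) and

$$\mathrm{KL}(\mathcal T_\nu\|\mathcal T_{\nu'})=\log(c_\nu/c_{\nu'})+\tfrac12(\nu'-\nu)\{\psi(\tfrac{\nu+1}2)-\psi(\tfrac\nu2)\}.$$

The third rule treats every incomplete subject as subject $n+1$, so each of its entries costs $\rho(n+1,k)$.

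## 6. Implications for the ADNI Study

Jiang et al. (2023) retain 235 MRI scores, 100 PET scores and 295 gene scores, so $p\ge630$ while $n=190$. Under model (2.1) with unrestricted covariance, Theorem 1 says that no imputation of these scores has finite maximum risk.

Their linear regression uses $M=88$ components. If the scores follow an 88-component model with unit isotropic noise, Theorem 3(ii) says that 88 complete cases are necessary and sufficient for a risk that stays bounded as the signal grows. Their sample meets this requirement.

## 7. Conclusions

For centered Gaussian hybrid data with a pattern that does not depend on the values, we have shown the following.

(i) With $n\ge p$, the minimax imputation risk is an explicit function of the numbers of observed variables, and ordered sequential imputation attains it.

(ii) The same imputations give exactly minimax inference on the covariance under the logarithmic score.

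(iii) A finite maximum risk requires exactly $p$ complete cases in general, and exactly $M$ in the block-wise component model of Theorem 3(ii).

The results have limits. They treat the mean and the bases as known, and they do not cover missingness that depends on the data. They concern the maximum risk, so other rules can do better at a particular covariance. The exact formulas are for logarithmic losses, and we make no claim about point estimation under Stein's loss. The remainders in Theorem 3 depend on the design, and its leading coefficient remains open for $n<M<r_0$.

## Supplementary Material

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Put $\ell_\nu=E\log\chi^2_\nu=\log2+\psi(\nu/2)$ and $H_N=\sum_k\eta_k(N)$. A prior is called *regular* if $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ have finite moments of all orders. Gaussian priors on $\theta$ are regular, because $\Sigma$ and $\Sigma^{-1}$ are polynomials in the $\beta_k$ and $e^{\pm s_k}$. The posterior predictive law minimizes the average of (2.2). Hence every rule satisfies, under a regular prior,

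$$\sup_\Sigma\mathcal R(Q,\Sigma)\ge E\,\mathcal R(Q,\Sigma)\ge I(\Sigma;Y\mid Z)=I(\Sigma;X)-I(\Sigma;Z). \tag{S.1}$$

### S1. Four Lemmas

**Lemma 1.** *If $n\ge p$, then $\mathcal R(Q^*,\Sigma)=R^*=H-H_N$ for every $\Sigma$.*

*Proof.* The risk is the expectation of $\log\{p_\Sigma(Y\mid Z)/q^*(Y\mid Z)\}$ at the *true* missing values, and both densities factor over the entries $(i,k)$. In the factor for $(i,k)$, subjects $1,\dots,i-1$ therefore take their true values. They form an independent normal sample, whatever their patterns were.

Fix $i$ and work in the coordinates $G_i$. Let $\nu=i-k$, let $e_k=(u_k-\beta_k'u_{<k})/\sigma_k$, and define $T_k$ by (3.1) at the true $u_k$. The entry contributes

$$-\log(c_\nu\sqrt{2\pi})-\frac{e_k^2}2+\frac12\log\frac{S_k}{\sigma_k^2}+\frac12\log(1+w_k)+\frac{\nu+1}2\log(1+T_k^2). \tag{S.2}$$

Given the first $k-1$ coordinates of subjects $1,\dots,i$, normal regression theory gives

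$$e_k\sim N(0,1),\qquad S_k/\sigma_k^2\sim\chi^2_\nu,\qquad T_k\sim\mathcal T_\nu. \tag{S.3}$$

In particular, $E\log(1+T_k^2)=\ell_{\nu+1}-\ell_\nu$. Adding subject $i$ to the regression multiplies $S_k$ by $1+T_k^2$ and $\det U_k'U_k$ by $1+w_k$. Since $\det U_k'U_k=\prod_{l<k}S_l$,

$$1+w_k=\prod_{l<k}(1+T_l^2). \tag{S.4}$$

Thus $E\log(1+w_k)=\ell_i-\ell_{\nu+1}$, and substitution shows that (S.2) has mean $\rho(i,k)$.

Direct subtraction gives $\rho(i,k)=\eta_k(i-1)-\eta_k(i)$. Since $k>d_i$ if and only if $i>m_k$, the sum over $i$ telescopes to $\eta_k(m_k)-\eta_k(N)$. ∎

Next, regress coordinate $k$ on its predecessors using the first $b_k\ge k$ subjects. Let $\hat\theta_k=(\hat\beta_k,\log S_k)$, and let $f_k(\hat\theta_k\mid\theta_k)$ be its density given the regressors $U_k$. Put $a(\theta)=\frac12\sum_k(p+1-2k)s_k$.

**Lemma 2.** *We have $\mu(d\Sigma)=e^{a(\theta)}d\theta$. Each $f_k$ integrates to one over $\theta_k$, and*

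$$E_\Sigma(-\log f_k)=\eta_k(b_k)+\tfrac12\sum_{l<k}(s_k-s_l),\qquad \sum_kE_\Sigma(-\log f_k)=\sum_k\eta_k(b_k)-a(\theta). \tag{S.5}$$

*If $N\ge p$, then $E_\Sigma\{-\log\hat\pi_0(\Sigma\mid X)\}=H_N$.*

*Proof.* Let $\Sigma_{<k}$ be the leading block of order $k-1$. Column $k$ of $\Sigma$, down to the diagonal, consists of $\Sigma_{<k}\beta_k$ and $e^{s_k}+\beta_k'\Sigma_{<k}\beta_k$. Its Jacobian with respect to $\theta_k$ is $\exp(s_1+\dots+s_k)$. Multiplying over $k$ and using $\det\Sigma=\exp\sum_k s_k$ gives the first claim.

Given $U_k$, the estimate $\hat\beta_k\sim N\{\beta_k,e^{s_k}(U_k'U_k)^{-1}\}$ is independent of $\log S_k\sim s_k+\log\chi^2_\nu$, where $\nu=b_k-k+1$. Integrating $f_k$ over $\beta_k$ and then over $s_k$ gives one. Moreover,

$$h(\log\chi^2_\nu)=\log\Gamma(\tfrac\nu2)+\tfrac\nu2\{1-\psi(\tfrac\nu2)\},\qquad E\log\det U_k'U_k=\sum_{l<k}(s_l+\ell_{b_k-l+1}).$$

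These identities give (S.5). With all $b_k=N$, sufficiency gives $\hat\pi_0=e^{-a(\theta)}\prod_kf_k$, and the last claim follows. ∎

Let $\xi_1,\dots,\xi_N$ be independent $N_p(0,\Omega)$. Let $Z^0$ be the monotone data in which subject $i$ reveals the first $d_i$ coordinates of $\xi_i$. The next lemma is a diffuse-prior calculation of the kind used by Liang and Barron (2004) and Tsukuma and Kubokawa (2012).

**Lemma 3.** *Let $n\ge p$ and $\varepsilon>0$. There is a regular prior for $\Omega$, with $\mu$-density $\pi$, such that*

$$E\{-\log\pi(\Omega)\}-I(\Omega;Z^0)\ge H-\varepsilon.$$

*Proof.* Let $\theta$ parametrize $\Omega$, and take $\beta_k\sim N(0,\tau_kI)$ and $s_k\sim N(0,t)$, all independent. Let $C_k$ be the $m_k$ observed entries of column $k$. Their regressors $U_k$ are part of $C_{<k}$, which is independent of $\theta_k$. The chain rule and sufficiency give, with $b_k=m_k$,

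$$I(\Omega;Z^0)=\sum_kI(\theta_k;\hat\theta_k\mid C_{<k})=\sum_k\{h(\hat\theta_k\mid C_{<k})-E(-\log f_k)\}.$$

Given $C_{<k}$, the covariance of $\hat\beta_k$ is $\tau_kI+e^{t/2}(U_k'U_k)^{-1}$. The variance of $\log S_k$ is at most $t+\psi'(1/2)<t+5$. Since the normal law maximizes entropy for a given covariance,

$$h(\hat\theta_k\mid C_{<k})\le h(\theta_k)+\tfrac12\log(1+5/t)+\tfrac12E\log\det\{I+\tau_k^{-1}e^{t/2}(U_k'U_k)^{-1}\}.$$

Choose $t$ so that the second term is below $\varepsilon/(2p)$. The law of $U_k$ depends only on $t$ and the $\tau_l$ with $l<k$, and $E\log^+\|(U_k'U_k)^{-1}\|<\infty$. By dominated convergence we can choose $\tau_2,\dots,\tau_p$ in turn so that each third term is below $\varepsilon/(2p)$.

Now (S.5) gives $I(\Omega;Z^0)\le h(\theta)+Ea(\theta)-H+\varepsilon$. Finally, $h(\theta)+Ea(\theta)=E\{-\log\pi(\Omega)\}$. ∎

The last lemma embeds the monotone experiment in an arbitrary design. It uses the degeneration familiar from generic initial ideals (Eisenbud (1995, Section 15.9)). Takemura and Sheena (2005) used widely dispersed eigenvalues in the minimax theory for complete data.

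**Lemma 4.** *Let $\Omega$ have a regular prior. There are invertible matrices $B_\delta$ such that, for $\Sigma=B_\delta\Omega B_\delta'$,*

$$\limsup_{\delta\downarrow0}I(\Sigma;Z)\le I(\Omega;Z^0).$$

*Proof.* Choose an invertible $B$ such that, for every $i$, the first $d_i$ columns of $L_iB$ form an invertible matrix $A_i$. This is possible because only the zero sets of finitely many nonzero polynomials are excluded. Write $L_iB=(A_i,\tilde A_i)$. Put $B_\delta=B\,\mathrm{diag}(\delta,\delta^2,\dots,\delta^p)$ and $x_i=B_\delta\xi_i$. Then

$$z_i^\delta:=\mathrm{diag}(\delta^{-1},\dots,\delta^{-d_i})A_i^{-1}z_i=(I,\ E_i^\delta)\,\xi_i . \tag{S.6}$$

For $k\le d_i<l$, the coefficient of $\xi_{il}$ in row $k$ is $\delta^{l-k}$ times an entry of $A_i^{-1}\tilde A_i$. Hence $E_i^\delta\to0$. The data $Z$ and $Z^\delta=(z_i^\delta)$ determine each other.

Let $\bar p$ be the marginal density of $Z^0$. Gibbs' inequality gives

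$$I(\Sigma;Z)=I(\Omega;Z^\delta)\le E\{-\log\bar p(Z^\delta)\}-\tfrac12\sum_iE\log\det\{2\pi e\,(I,E_i^\delta)\Omega(I,E_i^\delta)'\}.$$

By regularity, $\bar p$ is continuous and bounded. Restricting the prior to a compact set gives $\bar p(z)\ge ce^{-C|z|^2}$. For small $\delta$, the first integrand is therefore dominated by $C(1+\sum_i|\xi_i|^2)$. The others are dominated by $C(1+|\log\|\Omega\||+|\log\|\Omega^{-1}\||)$. So the right side converges to its value at $\delta=0$, which is $I(\Omega;Z^0)$. ∎

### S2. Proofs of Theorem 1 and Theorem 2(i)

*The case $n\ge p$.* Transport the prior of Lemma 3 by $B_\delta$. Since $\mu$ is invariant, $E(-\log\pi)$ is unchanged. For small $\delta$, Lemma 4 shows that the posterior under the actual design satisfies

$$E\{-\log\pi(\Sigma\mid Z)\}=E\{-\log\pi(\Sigma)\}-I(\Sigma;Z)\ge H-2\varepsilon. \tag{S.7}$$

The posterior minimizes the average logarithmic score. Hence every $\hat\pi$ has maximum expected score at least $H$.

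For any rule $Q$, apply the inequality $\log\int e^\phi dQ\ge\int\phi\,dP-\mathrm{KL}(P\|Q)$ with $\phi=\log\hat\pi_0(\Sigma\mid Z,\cdot)$ and $P=P_\Sigma(\cdot\mid Z)$. Taking expectations and using Lemma 2,

$$E_\Sigma\{-\log\hat\pi_Q(\Sigma\mid Z)\}\le H_N+\mathcal R(Q,\Sigma). \tag{S.8}$$

The supremum of the left side is at least $H$, so $\sup_\Sigma\mathcal R(Q,\Sigma)\ge H-H_N=R^*$. By Lemma 1, $Q^*$ attains this bound. For $Q=Q^*$ the right side of (S.8) equals $H$, which proves Theorem 2(i).

*The case $n<p$.* Set $\theta_k=0$ for $k<p$. Take independent $s_p\sim N(0,t)$ and $\beta_p\sim N(0,\tau I)$, with $\tau=e^{t/2}$. By (S.1) and Lemma 4, it suffices to show that $I(\Omega;\xi_1,\dots,\xi_{n+1})-I(\Omega;Z^0)\to\infty$ as $t\to\infty$.

Let $U_{(m)}$ be the standard normal $m\times(p-1)$ regressor matrix of the first $m$ subjects. Below, $C$ does not depend on $t$. Only the $n$ complete cases in $Z^0$ carry information. The normal entropy bound and $Es_p=0$ give

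$$I(\Omega;Z^0)\le\tfrac12E\log\det(\tau U_{(n)}U_{(n)}'+e^{t/2}I)\le\tfrac n2\log\tau+C.$$

If $n+1\le p-1$, conditioning on the regression errors gives

$$I(\Omega;\xi_1,\dots,\xi_{n+1})\ge h(U_{(n+1)}\beta_p\mid U_{(n+1)})-C\ge\tfrac{n+1}2\log\tau-C.$$

If $n+1=p$, use $f_p$ with $b_p=p$ as a density for $\theta_p$. Gibbs' inequality and (S.5) give

$$I(\Omega;\xi_1,\dots,\xi_p)\ge h(\theta_p)-\eta_p(p)\ge\tfrac n2\log\tau+\tfrac12\log t-C.$$

In both cases the difference diverges. ∎

### S3. Proof of Corollary 1

(i) The proof of Lemma 1 applies to any order. Coordinate $k$ contributes the sum of $\rho(i,k)$ over the $N-m_k$ positions $i$ held by subjects with fewer than $k$ observations. It therefore suffices to show that $\rho(i,k)$ strictly decreases in $i$, which holds if $\eta_k$ is strictly convex.

The function $-\psi$ is convex. The function $\log\Gamma(x)+x-x\psi(x)$ has derivative $1-x\psi'(x)$, and

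$$x\psi'(x)=\int_0^\infty e^{-u}\frac{u/x}{1-e^{-u/x}}\,du$$

strictly decreases in $x$. This proves the claim.

(ii) The upper bounds follow from the data-processing inequality. Conversely, $F$ and $X$ have the same column space. Thus $X=FF_c^{-1}X_c$ almost surely, where the subscript $c$ selects the first $p$ rows, and $X_c$ is observed. Any predictive law for $F$ therefore yields an imputation rule with no greater risk.

(iii) The posterior is proper. Indeed, the complete cases give an inverse Wishart law, and the remaining likelihood is bounded by a multiple of a power of $\|\Sigma^{-1}\|$.

By invariance of $\mu$, the risk at $\Sigma=B_\delta B_\delta'$ equals the risk at $\Omega=I$ under the design (S.6). Let $p$ and $p_\delta$ be the true densities of $\xi=(\xi_i)$ and $Z^\delta$. Let $\tilde p$ and $\tilde p_\delta$ be the corresponding likelihoods integrated against $\mu$. The risk is

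$$E\log\{p(\xi)/\tilde p(\xi)\}-E\log p_\delta(Z^\delta)+E\log\tilde p_\delta(Z^\delta).$$

The first term is constant in $\delta$, and the second is continuous at zero. Fatou's lemma gives $\liminf\tilde p_\delta(Z^\delta)\ge\tilde p_0(Z^0)$. Since $\log\tilde p_\delta(Z^\delta)\ge-C(1+|\xi|^2)$, a second use of Fatou's lemma shows that the maximum risk is at least the risk at $\delta=0$.

At $\delta=0$ the design is monotone, and the prior $e^{a(\theta)}d\theta$ factors over $k$. The Bayesian rule is then (3.1) with $i-k-(p+1-2k)=i+k-p-1$ degrees of freedom in place of $i-k$. By (S.3), the excess risk of each entry is the stated divergence. It is positive when $k=p\ge2$.

(iv) Conditioning reduces entropy, and subjects are independent given $\Sigma$. Hence

$$I(\Sigma;Y\mid Z)\ge\sum_{i>n}I\{\Sigma;y_i\mid z_i,(x_j)_{j\ne i}\}.$$

Given the other subjects, the posterior is inverse Wishart with $2N-1$ degrees of freedom. Its predictive law has the form (3.1), with cross-products taken from the posterior scale matrix and with $\nu_k=2N-1-p+k$ degrees of freedom. Under the joint law of $\Sigma$ and the data, the three laws in (S.3) hold with $\nu=\nu_k$, and (S.4) is an algebraic identity. So entry $(i,k)$ contributes

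$$\rho(\nu_k+1,1)+\tfrac12\sum_{l<k}(\ell_{\nu_l+1}-\ell_{\nu_l}).$$

Both $\rho(\nu+1,1)$ and $\ell_{\nu+1}-\ell_\nu$ are positive and of exact order $1/\nu$. The contribution is thus at least $ck/N$. On the other hand, for $\nu=i-k\ge n/2$,

$$\rho(i,k)=\rho(\nu+1,1)+\tfrac12(\ell_i-\ell_{\nu+1})\le Ck/n.$$

Now apply (S.1). ∎

### S4. Proof of Theorem 2(ii)

Put

$$V=-\log\hat\pi_0(\Sigma\mid X)+\log\{p_\Sigma(Y\mid Z)/q^*(Y\mid Z)\}.$$

By Lemmas 1 and 2, $E_\Sigma V=H$. We first show that its standard deviation is at most $s=CN\sqrt p$ for every $\Sigma$.

Fix a subject $i>n$. By (S.3), each of the three sequences $(e_k)$, $(S_k)$ and $(T_k)$ has independent terms. Sum (S.2) over $k>d_i$ and substitute (S.4). The coefficient of $\log(1+T_l^2)$ is at most $(i-l+1+p-l)/2\le i-l$. With $\nu=i-l$, the variance of this logarithm is $\psi'(\frac\nu2)-\psi'(\frac{\nu+1}2)\le C/\nu^2$. The variables $e_k^2$ and $\log S_k$ have bounded variances. Hence the contribution of each subject has standard deviation at most $C\sqrt p$.

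Up to a constant, $-\log\hat\pi_0$ equals

$$\tfrac12\sum_ix_i'\Sigma^{-1}x_i-\tfrac12\sum_k(\nu_k+p-k)\log S_k.$$

Here $\nu_k=N-k+1$, and the $S_k/\sigma_k^2$ are independent $\chi^2_{\nu_k}$ variables. Its variance is at most $CNp$. The triangle inequality now gives the bound $s$.

Let $\bar V=E_\Sigma(V\mid Z)$. The inequality used for (S.8) says that $-\log\hat\pi_{Q^*}(\Sigma\mid Z)\le\bar V$. The set $\{\Sigma:\hat\pi_{Q^*}(\Sigma\mid Z)\ge e^{-H-u}\}$ has volume at most $e^{H+u}$. By Chebyshev's inequality, its coverage is at least $1-s^2/u^2$. Taking $u=s(1-\gamma)^{-1/2}$ proves the upper bound.

For the lower bound, use the prior in (S.7) with $2\varepsilon=1$. Put $V_\pi=-\log\pi(\Sigma\mid Z)$ and $\Delta=V_\pi-\bar V$. Then $E\Delta\ge-1$, and

$$Ee^\Delta\le E\{\hat\pi_{Q^*}(\Sigma\mid Z)/\pi(\Sigma\mid Z)\}\le1.$$

So $E\Delta_+\le1$ and $E\Delta_-\le2$, which gives $E(H-V_\pi)_+\le s+2$. With $u=2(s+2)/\gamma$, every region of coverage $\gamma$ satisfies

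$$\gamma\le P(V_\pi<H-u)+P\{\Sigma\in\mathcal K(Z),\,V_\pi\ge H-u\}\le\gamma/2+e^{u-H}E\mu\{\mathcal K(Z)\}.$$

Therefore $v_\gamma\ge(\gamma/2)e^{H-u}$. ∎

### S5. Proof of Theorem 3

Constants here may depend on the design, but not on $\Sigma$ or $\kappa$. Only the row space of $L_i$ matters, so we take every $G_i$ orthogonal.

*Upper bound.* Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and set $\lambda_i=1$ for $i>p$. Then $\lambda_i=1$ for all $i>M$. Fix an incomplete subject $i$ and a number $b\in[\lambda_i,e\lambda_i]$. Put

$$K=\sum_{j<i}x_jx_j'+bI,\qquad\Sigma_i=\Sigma+\lambda_iI.$$

We claim that $\omega^{-1}\Sigma_i\preceq K\preceq\omega\Sigma_i$ for a random $\omega\ge1$ with $E\log\omega\le C$.

In the eigenbasis of $\Sigma$, the first $i-1$ subjects form a matrix $\Xi\Sigma^{1/2}$, where $\Xi$ is standard normal. Clearly $K\preceq\max(\|\Xi\|^2,e)\Sigma_i$. For the other direction, let $\Xi_1$ be the leading square block of $\Xi$ of order $\min(i-1,p)$. For a vector $v$, split $\Sigma^{1/2}v=(v_1',v_2')'$ accordingly. Then

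$$|v_2|^2\le\lambda_i|v|^2\le v'Kv,\qquad |v_1|\le\|\Xi_1^{-1}\|\{(v'Kv)^{1/2}+\|\Xi\|\,|v_2|\}.$$

Thus $v'\Sigma_iv\le\{2+\|\Xi_1^{-1}\|^2(1+\|\Xi\|)^2\}\,v'Kv$, where the terms in $\Xi$ are absent if $i=1$. The claim follows because $\log^+\|\Xi_1^{-1}\|$ is integrable.

Impute $y_i$ from its conditional law given $z_i$ under the multivariate Cauchy density, which is proportional to $(\det K)^{-1/2}(1+x'K^{-1}x)^{-(p+1)/2}$. The corresponding marginal for $z_i$ is Cauchy with matrix $L_iKL_i'$. As in Lemma 1, the earlier subjects enter the risk at their true values. By the claim, $x_i'K^{-1}x_i\le\omega\,x_i'\Sigma^{-1}x_i$, and subject $i$ contributes at most

$$\frac12\log\frac{\det\Sigma_i}{\det\Sigma}-\frac12\log\frac{\det L_i\Sigma_iL_i'}{\det L_i\Sigma L_i'}+C\le\frac12\sum_{k>d_i}\log\Big(1+\frac{\lambda_i}{\lambda_k}\Big)+C.$$

The inequality holds by interlacing: the $k$th largest eigenvalue of $L_i\Sigma L_i'$ is at most $\lambda_k$.

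Since $\lambda_i$ is unknown, average these conditional densities over $b=1,e,\dots,e^{\lceil\log\kappa\rceil}$. This costs at most $\log(2+\log\kappa)$ for each subject.

Put $\gamma_r=\log(\lambda_r/\lambda_{r+1})\ge0$. These numbers vanish for $r>M$, and their sum is at most $\log\kappa$. Also $\log(1+\lambda_i/\lambda_k)\le\log2+\sum_{i\le r<k}\gamma_r$. There are exactly $g(r)$ pairs $(i,k)$ with $i\le r<k$ and $k>d_i$. The total risk is therefore at most $\frac12\sum_{r\le M}\gamma_rg(r)+O(\log\log\kappa)$, which gives the upper bound in (i).

If $n\ge M$, every incomplete subject has $\lambda_i=1$. We then take $b=1$ without averaging, and the risk is bounded.

*Lower bound.* Fix $r$ with $\max(r_0,1)\le r\le M$, so that $d_i\le r$ for all $i>r$. Let $A$ be $p\times r$ with independent entries uniform on $[-1,1]$. Put $\epsilon^2=p^2/(\kappa-1)$ and $\Sigma=I+\epsilon^{-2}AA'$, which lies in the class. After multiplying the data by $\epsilon$, we may write $x_i=A\zeta_i+\epsilon e_i$, where $\zeta_i$ and $e_i$ are independent standard normal vectors. Assume $\epsilon\le1$.

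We have $h(z_i)\le C$. The product of the largest $\min(d_i,r)$ eigenvalues of $L_iAA'L_i'$ is a nonzero polynomial in $A$, so its logarithm is integrable. Hence $h(z_i\mid A)\ge(d_i-r)_+\log\epsilon-C$. With $m=\min(r,N)$,

$$I(A;Z)\le\sum_{i\le m}(d_i-r)_+\log(1/\epsilon)+C.$$

Next, $h(x_i\mid A)\le(p-r)\log\epsilon+C$. Let $W$ be the top $m\times m$ block of $(\zeta_1,\dots,\zeta_m)$. Conditioning on all $\zeta_i$, all $e_i$ and the last $r-m$ columns of $A$ gives

$$h(x_1,\dots,x_m)\ge pm\log2+p\,E\log|\det W|\ge-C.$$

So $I(A;X)\ge m(p-r)\log(1/\epsilon)-C$. The data depend on $A$ only through $\Sigma$, and (S.1) gives

$$R(M,\kappa)\ge\tfrac12g(r)\log\kappa-C. \tag{S.9}$$

For $r\le r_0$ we have $g(r)=\sum_{i\le r}(p-d_i)$, which is nondecreasing. When $M\ge r_0$, the maximum of $g$ over $r\le M$ is therefore attained in the range covered by (S.9). This proves (i).

*Necessity in (ii).* Suppose $n<M$. Choose $M+1$ variables that include at least one from each source, and support the loadings on them. The other variables are independent noise and carry no information. A subject observes all the chosen variables if and only if it is complete. The restricted design thus has dimension $M+1$ and $n$ complete cases. For that design, $r_0\le M$ and $g(M)=\min(M,N)-n>0$. By (S.9) with $r=M$, the risk diverges. ∎
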